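\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pk}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\vk}[1]{\boldsymbol{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\proofof}[2]{\medskip\noindent\textsc{Proof of #1} \ref{#2}\ }
\newcommand{\QED}{\hfill$\Box$\medskip}

\begin{document}

\centerline{\bf\Large Optimal Forms of Berman's Inequality under Comonotonic Scaling}
\medskip
\centerline{Claude. Autonomous unpublished manuscript}
\bigskip

\noindent{\bf Abstract}: Let two Gaussian vectors in $\R^n$ with $N(0,1)$ components be multiplied by one independent positive random variable $S$. Hashorva and Weng bounded the difference of their rectangle probabilities by a weighted sum of the arcsine differences $A_{ij}$ of the correlations. We determine when this sum can be replaced by $A=\max A_{ij}$. For correlations bounded away from $\pm1$, a bound that is linear in $A$ and free of $n$ holds if and only if $\ln S$ has a bounded density. The distance over rectangles is then of order $A$ for every such pair of correlation matrices. For arbitrary $S$ and $n$ we find, up to absolute constants, the largest distance that a given relative change of the angles between the coordinates can produce. For unrestricted correlations, the best exponent of $A$ in a bound polylogarithmic in $n$ is $2/3$. This is so for every $S$, including the unscaled case $S=1$.

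\medskip
\noindent{\bf Key words}: Berman's inequality; Random scaling; Dimension-free bound; Concentration function; Gaussian scale mixture.

\medskip
\noindent{\bf AMS Classification}: Primary 60G15; Secondary 60E15, 60G70

\section{Introduction}

Normal comparison inequalities control the change in a Gaussian probability caused by a change in the correlations. Let $\vk X=(X_1,\ldots,X_n)$ and $\vk Y=(Y_1,\ldots,Y_n)$ be Gaussian vectors with $N(0,1)$ components and correlation matrices $\Lambda_1=(\lambda^{(1)}_{ij})$ and $\Lambda_2=(\lambda^{(2)}_{ij})$. Put
\[
\rho_{ij}=\max\big(|\lambda^{(1)}_{ij}|,|\lambda^{(2)}_{ij}|\big),\qquad
A_{ij}=\big|\arcsin\lambda^{(1)}_{ij}-\arcsin\lambda^{(2)}_{ij}\big|,\qquad A=\max_{i<j}A_{ij}.
\]
Plackett's identity \cite{Plackett} leads to the inequalities of Slepian \cite{Slepian} and Berman \cite{Berman}. In the form due to Li and Shao \cite{LiShao}, the latter gives
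\[
\big|\pk{\vk X\le\vk u}-\pk{\vk Y\le\vk u}\big|\le\frac1{2\pi}\sum_{i<j}A_{ij}\exp\left(-\frac{u_i^2+u_j^2}{2(1+\rho_{ij})}\right).
\]

Hashorva and Weng \cite{HW} extended this inequality to randomly scaled vectors. One of their two models is comonotonic scaling, in which all components are multiplied by the same random variable $S>0$, independent of $\vk X$ and $\vk Y$. It includes the multivariate Student distributions. Write
\[
\Delta_{S\vk1}(\vk u,\vk v)=\pk{-\vk v<S\vk X\le\vk u}-\pk{-\vk v<S\vk Y\le\vk u}.
\]
If $S\le1$ and $\pk{S>1-x}=O(x^\tau)$ as $x\downarrow0$, then by Theorem 2.1 of \cite{HW} there is a constant $K$ such that
\begin{equation}\label{HW}
\Delta_{S\vk1}(\vk u,\vk v)\le Kw^{-2\tau}\sum_{i<j}A_{ij}(1+\rho_{ij})^\tau\exp\left(-\frac{w^2}{1+\rho_{ij}}\right)
\end{equation}
when the smallest threshold $w=\min_i\min(u_i,v_i)$ is large. They also prove an analogue for Weibull-type $S$.

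A simple example shows that such sums can be far too large. Let $S$ be uniform on $(0,1)$, let $\Lambda_2$ be the identity, and let all off-diagonal entries of $\Lambda_1$ equal $r\in(0,1)$. Take $v_i=\infty$ and $u_i=s\sqrt{2\ln n}$ with $0<s<1$, which is a typical level for the scaled maximum. The right side of \eqref{HW} grows like a power of $n$, while the left side tends to $\min(1,s/\sqrt{1-r})-s\le r$. We therefore ask whether the rectangle distance
\[
D_S=D_S(\Lambda_1,\Lambda_2)=\sup_{\vk u,\vk v\in(-\infty,\infty]^n}|\Delta_{S\vk1}(\vk u,\vk v)|
\]
can be bounded by the largest of the $A_{ij}$ alone. Nothing smaller is possible. Indeed, Sheppard's formula $\pk{SX_i\le0,SX_j\le0}=\frac14+\frac1{2\pi}\arcsin\lambda^{(1)}_{ij}$ gives
\begin{equation}\label{Sheppard}
D_S\ge\frac{A}{2\pi}.
\end{equation}

For $S=1$, bounds in terms of $\delta=\max|\lambda^{(1)}_{ij}-\lambda^{(2)}_{ij}|$ go back to Chernozhukov, Chetverikov and Kato \cite{CCK15}. The bound $C\delta^{1/2}\ln n$ is proved in \cite{CCKK22}, and a nearly linear bound for nondegenerate matrices in \cite{CCK23}. Recently Chernozhukov, Chetverikov, Kato and Koike \cite[Lemma 12]{CCKKgap} obtained $C\delta\ln n/(1-\rho)$ when the off-diagonal entries of one matrix lie in $[-\rho,\rho]$. Their Section 1.1 describes further nearly linear bounds, due to Lopes and to Lopes and Masini. All these results pass to $S\vk X$ and $S\vk Y$ by conditioning on $S$, and a conditional comparison is also used for sums of normal mixtures in \cite{Intrinsic}. However, applying a uniform Gaussian bound for each value of $S$ retains its dependence on $n$.

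We show that averaging over $S$ can remove this dependence. If $\ln S$ has a bounded density and the correlations are bounded away from $\pm1$, then \eqref{Sheppard} can be reversed up to a constant that is free of $n$. Neither assumption can be dropped, and we quantify the loss in both cases. For a general $S$ the loss is described by the concentration function of $\ln S$. For general correlations, $A$ has to be replaced by $A^{2/3}$ even if an arbitrary power of $\ln n$ is allowed.

Our upper bounds start from Nazarov's method \cite{Nazarov}, see also \cite{KOS}, which compares a face of a polyhedron with the region lying above it. Faces of higher codimension were treated in this way by Fang, Koike, Liu and Zhao \cite{FKLZ}, and related estimates appear in \cite{CCKKsharp}. The additional ingredient here is Lemma \ref{dilation}. It shows that the Gaussian mean curvature of a polyhedron, averaged over dilations with a bounded logarithmic density, is bounded independently of the number of faces.

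The inequalities and the corresponding lower bounds are stated in Section 2. Section 3 applies them to triangular arrays and to convex sets. Section 4 contains the proofs.

\section{Main Results}

Throughout, $n\ge2$, correlation matrices may be singular, and $c,C$ denote positive absolute constants that may change from line to line. The law of $S$ enters through
\[
Q(x)=\sup_{t\in\R}\pk{t\le\ln S\le t+x},\qquad L_n=1+Q(1/\ln n)\ln n.
\]
We always have $L_n\le1+\ln n$. If $\ln S$ has a bounded density $g$, then also $L_n\le1+\|g\|_\infty$.

The arccosine of a correlation is the angle between two random variables, and $A_{ij}$ is the change in this angle. We measure the relative change by
\[
\kappa=\kappa(\Lambda_1,\Lambda_2)=\max_{i<j}\frac{A_{ij}}{\arccos\rho_{ij}},
\]
where $0/0=0$ and $x/0=\infty$ for $x>0$. Our first theorem gives the exact order of the worst case for every $S$ and $n$.

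\begin{theorem}\label{main}
For every $S>0$ and all $\Lambda_1,\Lambda_2$ with $\kappa<\infty$,
\begin{equation}\label{upper}
D_S\le C\min\{\kappa L_n,\ \kappa+Q(\kappa)\}.
\end{equation}
Conversely, let $0<\eps\le1$, let $\Lambda_2$ be the identity, and let all off-diagonal entries of $\Lambda_1$ equal $\eps/2$. Then $\kappa\le\eps$ and, for every $S>0$,
\begin{equation}\label{lower}
D_S\ge c\min\{\eps L_n,\ \eps+Q(\eps)\}.
\end{equation}
\end{theorem}

\begin{corollary}\label{iff}
Fix $S>0$ and $\rho\in(0,1)$. There is a finite $K$ such that $D_S\le KA$ for all $n$ and all $\Lambda_1,\Lambda_2$ with $\max_{i<j}\rho_{ij}\le\rho$ if and only if $\ln S$ has a bounded density $g$. In that case every such pair satisfies
\[
\frac1{2\pi}\max_{i<j}A_{ij}\le D_S\le\frac{C(1+\|g\|_\infty)}{\arccos\rho}\max_{i<j}A_{ij}.
\]
\end{corollary}

Under these conditions the distance between the two $n$-dimensional laws is thus determined, up to a constant, by their bivariate quadrant probabilities.

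The inequalities of \cite{LiShao,HW} need no separation from $\pm1$, because the arcsine absorbs the singularity of the bivariate normal density. One might hope that the same is true of Corollary \ref{iff}, perhaps at the price of a power of $\ln n$. The next theorem rules this out and finds the correct exponent.

\begin{theorem}\label{twothirds}
For every $S>0$ and all $\Lambda_1,\Lambda_2$,
\begin{equation}\label{upper23}
D_S\le C(AL_n)^{2/3}(\ln n)^{1/3}.
\end{equation}
Conversely, if $a\ge1/n$ and $x:=a\sqrt{\ln n}\le1$, then there are $n\times n$ correlation matrices with $A\le a$ such that, for every $S>0$,
\begin{equation}\label{lower23}
D_S\ge\frac{c\,x^{2/3}}{(\ln(2/x))^{1/3}}.
\end{equation}
In particular, $D_S\le CA^{2/3}\ln n$ always holds, while for no $S$ is there a bound $D_S\le KA^\alpha(\ln n)^\beta$ with $\alpha>2/3$ that is valid for all $n,\Lambda_1,\Lambda_2$.
\end{theorem}

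The bounds in \cite{HW} decay as the thresholds grow. The dimension-free inequality has a version with this feature.

\begin{theorem}\label{tail}
Suppose that $\ln S$ has a density $g$ with $g(t)\le I(\pk{\ln S>t})$ for almost all $t$, where $I:[0,1]\to[0,\infty)$ is concave and non-decreasing. Let $\kappa<\infty$, and let $u_i,v_i\in(0,\infty]$ be not all infinite. Put $q_X=1-\pk{-\vk v<S\vk X\le\vk u}$ and define $q_Y$ likewise. Then
\[
\left|\int_{q_Y}^{q_X}\frac{dz}{z+I(z)}\right|\le C\kappa.
\]
In particular,
\begin{align}
|q_X^{1/\tau}-q_Y^{1/\tau}|&\le C\kappa&&\text{if }\pk{S>s}=(1-s)^\tau\text{ on }(0,1),\ \tau\ge1,\label{power}\\
|\ln\ln(e/q_X)-\ln\ln(e/q_Y)|&\le C(1+p)\kappa&&\text{if }\pk{S>s}=\exp(-s^p)\text{ on }(0,\infty),\ p>0.\label{weibull}
\end{align}
\end{theorem}

\noindent{\bf Remarks}: a) The density of $\ln S$ is bounded for uniform, exponential, Weibull and Student scaling. If $\pk{S>s}=(1-s)^\tau$ with $0<\tau<1$, then $Q(x)$ is of order $x^\tau$ for small $x$. The worst case over $\kappa\le\eps$ is then of order $\min\{\eps(\ln n)^{1-\tau},\eps^\tau\}$. The tail conditions of \cite{HW} allow atoms, so by themselves they do not imply a dimension-free bound on $D_S$.

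b) Since $\kappa\le\max_{i<j}|\lambda^{(1)}_{ij}-\lambda^{(2)}_{ij}|/(1-\rho_{ij}^2)$, the case $S=1$ of \eqref{upper} with a correlation gap gives the known bound of \cite{CCKKgap}. The role of a common correlation of order $1/\ln n$ is classical, see \cite{MY}.

c) For a fixed $S$ with bounded $g$, the bounds \eqref{upper23} and \eqref{lower23} differ by the factor $(\ln(2/x))^{1/3}$. We have not closed this gap, and for other $S$ we do not claim that the power of $\ln n$ in \eqref{upper23} is optimal. The exponent $2/3$ cannot be improved by restricting to a fixed high level, see Lemma \ref{circles}.

d) Inequality \eqref{weibull} has the right order in $\kappa$ arbitrarily far in the tail. For the matrices and thresholds of the example in the Introduction, with Weibull $S$ and any $s\ge1$, we have $q_Y\to\exp(-s^p)$ and $q_X\to\exp(-s^p(1-r)^{-p/2})$. The limit of the left side of \eqref{weibull} is then at least $pr/4$. On the other hand, for fixed $n$ and $w\to\infty$ the bounds of \cite{HW} can be much smaller than ours.

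\section{Applications}

Our first application concerns triangular arrays. For Gaussian arrays, a uniform perturbation of the correlations has to be $o(1/\ln n)$ to be negligible, as in Berman's condition. Under comonotonic scaling this requirement remains exactly when $S$ has an atom.

\begin{theorem}\label{arrays}
Fix $S>0$ and let $\eps_n\in(0,1]$. Let $\omega_n$ be the supremum of $D_S$ over all pairs of $n\times n$ correlation matrices with $\kappa\le\eps_n$. If $S$ has no atom, then $\omega_n\to0$ if and only if $\eps_n\to0$. If $S$ has an atom, then $\omega_n\to0$ if and only if $\eps_n\ln n\to0$.
\end{theorem}

\noindent{\bf Remark}: The fluctuation of a common scale also affects Theorem 3.1 in the arXiv version of \cite{HW}. That theorem states a Gumbel limit for $M_n=S_n\max_{i\le n}X_{n,i}$ at levels $u_n\sim\sqrt{2\ln n}$, where $S_n$ is distributed as $S\le1$ and $\pk{S>1-x}$ is asymptotically proportional to $x^\tau$. For every $\eta\in(0,1)$ the union bound gives
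\[
\pk{M_n>u_n}\le\pk{S>1-\eta}+n\,\pk{X_{n,1}>u_n/(1-\eta)}=\pk{S>1-\eta}+o(1).
\]
Hence $\pk{M_n\le u_n}\to1$ if $\tau>0$, and a non-degenerate limit at these levels requires $\tau=0$. This does not affect the inequalities in Section 2 of \cite{HW}.

\medskip
Our second application uses the absence of $n$ in \eqref{upper} to pass from rectangles to all closed convex sets. The symbol $\preceq$ denotes the positive semidefinite order.

\begin{theorem}\label{convex}
Let $0<\eps\le1$, and let $\vk X,\vk Y$ be centered Gaussian vectors in $\R^d$, independent of $S>0$, with positive definite covariance matrices satisfying $e^{-\eps}\Sigma_2\preceq\Sigma_1\preceq e^\eps\Sigma_2$. Then, for every closed convex set $B\subset\R^d$,
\[
|\pk{S\vk X\in B}-\pk{S\vk Y\in B}|\le C(\eps+Q(\eps)).
\]
The supremum of the left side over $d,\Sigma_1,\Sigma_2$ and $B$ is at least $c(\eps+Q(\eps))$.
\end{theorem}

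For Student distributions with fixed degrees of freedom, a relative error $\eps$ in operator norm therefore changes the probability of any closed convex set by $O(\eps)$, uniformly in $d$. For Gaussian distributions $Q\equiv1$, and the change can be of order one.

\section{Proofs}

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. Covering a long interval by short ones gives
\begin{equation}\label{Qsub}
Q(x)\le Q(y)\le2(y/x)Q(x),\qquad0<x\le y.
\end{equation}

Let $N\ge2$, let $e_1,\ldots,e_N$ be linearly independent unit vectors in $\R^N$, and put $\theta_{ij}=\arccos\ip{e_i}{e_j}$. Let $Z$ be a standard Gaussian vector in $\R^N$, with density $\varphi_N$. For $\vk w\in\R^N$ consider the non-empty polyhedron and its faces
\[
K=\{x:\ip{e_i}{x}\le w_i,\ i\le N\},\qquad F_i=\{x\in K:\ip{e_i}{x}=w_i\},\qquad F_{ij}=F_i\cap F_j.
\]
Let $\gamma_i(K)$ and $\gamma_{ij}(K)$ be the integrals of $\varphi_N$ over $F_i$ and $F_{ij}$ with respect to Hausdorff measure of dimension $N-1$ and $N-2$, respectively. For $y\notin K$ let $x(y)$ be the nearest point of $K$, and set
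\[
d(y)=|y-x(y)|,\qquad\nu(y)=\frac{y-x(y)}{d(y)},\qquad h(y)=\ip{x(y)}{\nu(y)}=\max_{x\in K}\ip{x}{\nu(y)}.
\]
With $\bar h=\max(h,2)$, define for $H\ge2$
\[
\Gamma_H(K)=\E\left[\bar h(Z)^2;\ Z\notin K,\ d(Z)\bar h(Z)\le1,\ h(Z)\le H\right].
\]
The first lemma is Nazarov's argument, with the weight $\bar h$ kept inside the expectation.

\begin{lemma}\label{faces}
For every $H\ge2$,
\[
\sum_i\gamma_i(K)\le4\sqrt{\Gamma_H(K)}+Ne^{-H^2/2},\qquad
\sum_{i<j}\theta_{ij}\gamma_{ij}(K)\le7\Gamma_H(K)+N^2e^{-H^2/2}.
\]
\end{lemma}

\proofof{Lemma}{faces}
Fix $i<j$. If the affine subspace $\{x:\ip{e_i}{x}=w_i,\ \ip{e_j}{x}=w_j\}$ is at distance more than $H$ from the origin, then $\gamma_{ij}\le e^{-H^2/2}/(2\pi)$. Such pairs contribute at most $N^2e^{-H^2/2}$ in total.

For any other pair consider the wedge of points $y=x+t\nu$, where $x\in F_{ij}$, $t>0$, and $\nu$ is a unit vector that is a combination of $e_i$ and $e_j$ with positive coefficients. These $\nu$ form an arc of length $\theta_{ij}$. On the wedge we have $x(y)=x$, $d(y)=t$ and $\nu(y)=\nu$. By linear independence, different wedges are disjoint. Since $\ip{\cdot}{\nu}$ is constant on the affine subspace above, $h=\ip{x}{\nu}\le H$. For $t\le1/\bar h$,
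\begin{equation}\label{dens}
\varphi_N(x+t\nu)=\varphi_N(x)e^{-th-t^2/2}\ge e^{-9/8}\varphi_N(x).
\end{equation}
The volume element on the wedge is $t\,dt\,d\nu\,dx$, and $\int_0^{1/\bar h}\bar h^2t\,dt=1/2$. The wedge therefore contributes at least $\frac12e^{-9/8}\theta_{ij}\gamma_{ij}\ge\theta_{ij}\gamma_{ij}/7$ to $\Gamma_H(K)$. This proves the second inequality.

For the first, $\gamma_i\le e^{-H^2/2}$ if $w_i>H$. For the remaining $i$, apply \eqref{dens} on the disjoint sets $\{x+te_i:x\in F_i,\ t>0\}$, on which $h=w_i$. This gives
\[
e^{-9/8}\sum_{i:\,w_i\le H}\gamma_i\le\E\left[\bar h(Z);\ Z\notin K,\ d(Z)\bar h(Z)\le1,\ h(Z)\le H\right]\le\sqrt{\Gamma_H(K)},
\]
and $e^{9/8}<4$. \QED

For a single polyhedron $\Gamma_H$ can be of order $\ln N$. The next lemma shows that it can be so large only for a short range of dilations.

\begin{lemma}\label{dilation}
Let $\vk u\in\R^N$, $a\ge0$ and $K_s=\{x:\ip{e_i}{x}\le u_i/s-a,\ i\le N\}$ for $s>0$. Let $S$ be independent of $Z$. Then, for every $H\ge2$,
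\begin{equation}\label{dil1}
\E\,\Gamma_H(K_S)\le4+44H^2Q(H^{-2}).
\end{equation}
If $a=0$, all $u_i>0$, and $S$ is as in Theorem \ref{tail}, then with $q=\pk{Z\notin K_S}$,
\begin{equation}\label{dil2}
\E\,\Gamma_H(K_S)\le4q+22I(q).
\end{equation}
\end{lemma}

\proofof{Lemma}{dilation}
The event $h<2$ contributes at most $4\pk{Z\notin K_S}$. For the rest we condition on $Z=y$. Write $d_s,\nu_s,h_s$ for the quantities associated with $y$ and $K_s$, and put
\[
J=\{s>0:\ y\notin K_s,\ 2\le h_s\le H,\ d_sh_s\le1\}.
\]
We have to bound $\E[h_S^2;S\in J]$, and may assume that $J$ is not empty.

Let $s<t$ belong to $J$. Since $a\ge0$, we have $K_t\subset(s/t)K_s$. Hence $\ip{\cdot}{\nu_s}\le(s/t)h_s$ on $K_t$, whereas $\ip{y}{\nu_s}=h_s+d_s$. It follows that $d_t\ge(1-s/t)h_s$, and so
\[
1-\frac st\le\frac1{h_sh_t}\le\frac14.
\]
As $-\ln(1-z)\le2z$ for $0\le z\le1/4$, we obtain
\begin{equation}\label{pair}
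h_sh_t\,|\ln(s/t)|\le2\qquad\text{for all }s,t\in J.
\end{equation}
Choose $s_0\in J$ such that $h_0:=h_{s_0}\ge\frac12\sup_{s\in J}h_s$. By \eqref{pair},
\[
h_s^2\le\frac{4h_0^2}{\max(1,k^2)}\qquad\text{if }s\in J\text{ and }k\le h_0^2|\ln(s/s_0)|<k+1,\quad k=0,1,\ldots
\]
For each $k$, the last condition places $\ln s$ in two intervals of length $h_0^{-2}$. Since $8(1+\pi^2/6)<22$,
\begin{equation}\label{local}
\E[h_S^2;S\in J]\le22h_0^2\sup_{z\in\R}\pk{S\in J,\ z\le\ln S\le z+h_0^{-2}}.
\end{equation}
By \eqref{Qsub} and $h_0\le H$, this is at most $22h_0^2Q(h_0^{-2})\le44H^2Q(H^{-2})$, which proves \eqref{dil1}.

Under the assumptions of \eqref{dil2}, the sets $K_s$ decrease with $s$. Thus $\pk{S>s}\le\pi(y):=\pk{y\notin K_S}$ for $s\in J$, and $g(\ln s)\le I(\pi(y))$ for almost all $s\in J$. The right side of \eqref{local} is then at most $22I(\pi(y))$. Finally, $\E I(\pi(Z))\le I(q)$ by Jensen's inequality. \QED

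\begin{lemma}\label{onesided}
Let $\vk X,\vk Y$ be Gaussian vectors in $\R^N$ with $N(0,1)$ components, independent of $S$. Put $\theta^X_{ij}=\arccos\E(X_iX_j)$ and $\theta^Y_{ij}=\arccos\E(Y_iY_j)$, and let $\vk u\in\R^N$.

\noindent{\rm(i)} If $\eps\ge0$ and $\theta^X_{ij}\le(1+\eps)\theta^Y_{ij}$ for all $i<j$, then $\pk{S\vk Y\le\vk u}-\pk{S\vk X\le\vk u}\le C\eps L_N$.

\noindent{\rm(ii)} For every $a\ge0$ we have $\pk{\vk Y\le\vk u/S}-\pk{\vk Y\le\vk u/S-a\vk1}\le Ca\sqrt{L_N}$.
\end{lemma}

\proofof{Lemma}{onesided}
We may assume that both correlation matrices are non-singular. Otherwise multiply their off-diagonal entries by $1-\eta$ and let $\eta\downarrow0$. The probabilities converge because the margins are continuous. The hypothesis of (i) persists with $\eps+o(1)$: this is clear if $\theta^Y_{ij}>0$, and if $\theta^Y_{ij}=0$ the two perturbed angles coincide.

Take $H^2=6\ln N$ in Lemmas \ref{faces} and \ref{dilation}. Together with Jensen's inequality, they give
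\begin{equation}\label{avg}
\E\sum_i\gamma_i(K_S)\le C\sqrt{L_N},\qquad\E\sum_{i<j}\theta_{ij}\gamma_{ij}(K_S)\le CL_N,
\end{equation}
uniformly in the $e_i$, in $\vk u$ and in $a\ge0$. Represent $Y_i$ as $\ip{e_i}{Z}$. The derivative of $\pk{Z\in K_s}$ with respect to $a$ is $-\sum_i\gamma_i(K_s)$, so (ii) follows by integration.

For (i), let $\vk X^t$ be Gaussian with $N(0,1)$ components and correlations
\[
\cos\theta_{ij}(t)=(1-t)\cos\theta^Y_{ij}+t\cos\theta^X_{ij},\qquad0\le t\le1.
\]
Represent its components as inner products of $Z$ with unit vectors, and let $K^t_s$ be the corresponding polyhedra with $a=0$. By Plackett's identity, the derivative of $\pk{\vk X^t\le\vk w}$ with respect to the $(i,j)$ correlation is the density of $(X^t_i,X^t_j)$ at $(w_i,w_j)$, multiplied by the conditional probability that the other constraints hold. This product equals $\gamma_{ij}/\sin\theta_{ij}(t)$. Hence $q(t)=1-\pk{S\vk X^t\le\vk u}$ satisfies
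\begin{equation}\label{plackett}
q'(t)=\E\sum_{i<j}\theta_{ij}'(t)\,\gamma_{ij}(K^t_S).
\end{equation}
Differentiation under the expectation is allowed because $\gamma_{ij}\le1/(2\pi)$.

Fix a pair, omit its indices, and put $\bar\theta=(\theta^X+\theta^Y)/2$. The sum and difference formulas for cosines give
\[
|\cos\theta^X-\cos\theta^Y|\le|\theta^X-\theta^Y|\sin\bar\theta,\qquad|\cos\theta(1/2)|\le|\cos\bar\theta|.
\]
The function $\sin^2\theta(t)$ is concave and non-negative, so $\sin^2\theta(t)\ge2\min(t,1-t)\sin^2\bar\theta$. Therefore
\begin{equation}\label{speed}
|\theta'(t)|\le|\theta^X-\theta^Y|\,f(t),\qquad f(t)=(2\min(t,1-t))^{-1/2},\qquad\int_0^1f(t)\,dt=2.
\end{equation}
If $\theta^X\le\theta^Y$, then $\theta'(t)\le0$. Otherwise $\theta^X-\theta^Y\le\eps\theta^Y\le\eps\theta(t)$. In both cases $\theta'(t)\le\eps f(t)\theta(t)$. Now \eqref{avg} and \eqref{plackett} yield $q(1)-q(0)\le C\eps L_N$. \QED

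\proofof{Theorem}{main}
Up to a null event, $\{-\vk v<S\vk X\le\vk u\}=\{S(\vk X,-\vk X)\le(\vk u,\vk v)\}$. Infinite thresholds are obtained as limits. The angles between components of the doubled vector $(\vk X,-\vk X)$ are $\theta^X_{ij}$, $\pi-\theta^X_{ij}$ and $\pi$, and the first two are at least $\arccos\rho_{ij}$. The same holds for $\vk Y$. Corresponding angles of the two doubled vectors thus satisfy
\begin{equation}\label{double}
|\theta^X-\theta^Y|\le A,\qquad|\theta^X-\theta^Y|\le\kappa\min(\theta^X,\theta^Y).
\end{equation}
Apply Lemma \ref{onesided}(i) in both directions with $N=2n$. Since $L_{2n}\le2L_n$, we get $D_S\le C\kappa L_n$.

For the other bound in \eqref{upper}, let $\kappa>0$ and put $S'=Se^{\kappa U}$, where $U$ is uniform on $(0,1)$ and independent of everything else. The density of $\ln S'$ is at most $Q(\kappa)/\kappa$, so the bound just proved gives $D_{S'}\le C(\kappa+Q(\kappa))$. For a point $x$ and a rectangle $B$, the set $\{t:e^tx\in B\}$ is an interval. Shifting an interval by at most $\kappa$ changes its probability under the law of $\ln S$ by at most $Q(\kappa)$. Hence $D_S\le D_{S'}+2Q(\kappa)$, and \eqref{upper} follows.

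We turn to \eqref{lower}. Put $r=\eps/2$, so that $\kappa=\arcsin r/\arccos r\le3r/2\le\eps$. By \eqref{Sheppard},
\begin{equation}\label{low0}
D_S\ge\eps/(4\pi).
\end{equation}
Since $L_n\le1+\ln n$, this settles all $n$ below any fixed absolute constant. We may therefore assume that $n$ is large. Define $b$ by $1-\Phi(b)=1/n$. Then $\ln n\le b^2\le2\ln n$, $\varphi(b)\ge b/n$, and $\Phi(b-z/b)^n\to\exp(-e^z)$ for each fixed $z$.

Let $G_\lambda$ be the distribution function of the maximum of $n$ jointly normal $N(0,1)$ variables with common correlation $\lambda$. By Slepian's inequality it is non-decreasing in $\lambda$. Moreover, $D_S\ge\E(G_r-G_0)(u/S)$ for all $u>0$. Optimising over $u$, we obtain
\begin{equation}\label{window}
D_S\ge Q(\ln(t_2/t_1))\min_{t_1\le t\le t_2}(G_r-G_0)(t),\qquad0<t_1<t_2.
\end{equation}

Suppose first that $rb^2\le8$. Let $0\le\lambda\le b^{-2}$ and $b-1/b\le t\le b$. The joint density of two coordinates at $(t,t)$ is at least $\varphi(t)^2\ge b^2/n^2$. Given that these two coordinates equal $t$, the others have mean $2\lambda t/(1+\lambda)\le2/b$, variance at most $1$, and covariance $\lambda(1-\lambda)/(1+\lambda)\ge0$. By Slepian's inequality, they all lie below $t$ with probability at least $\Phi(b-3/b)^n\ge c$. Plackett's identity now gives $\partial G_\lambda(t)/\partial\lambda\ge cb^2$. Integrating up to $\min(r,b^{-2})\ge r/8$, we get $G_r-G_0\ge crb^2$ on $[b-1/b,b]$. By \eqref{window} and \eqref{Qsub},
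\[
D_S\ge crb^2Q(b^{-2})\ge c\eps(L_n-1).
\]

Suppose next that $rb^2>8$. The maximum of $\vk X$ is distributed as $\sqrt r\,\xi+\sqrt{1-r}\max_iY_i$, with an independent $N(0,1)$ variable $\xi$. Hence
\[
G_r(b\sqrt{1-r})\ge\tfrac12\Phi(b)^n\to\frac1{2e},\qquad G_0(b-1/b)\to e^{-e}.
\]
For large $n$ it follows that $G_r-G_0\ge1/10$ on $[b\sqrt{1-r},\,b-1/b]$. The logarithmic length of this interval is at least $r/2-2b^{-2}\ge r/4$. Thus $D_S\ge Q(r/4)/10\ge cQ(\eps)$. In either case, combining the estimate with \eqref{low0} proves \eqref{lower}. \QED

\proofof{Corollary}{iff}
If $g$ is bounded, use \eqref{Sheppard}, \eqref{upper} and $\kappa\le A/\arccos\rho$. Conversely, suppose that $D_S\le KA$. Apply \eqref{lower} with $\eps\le\rho$ and $\ln n\ge1/\eps$. Then $A\le\eps$, and $\eps L_n\ge Q(\eps)/2$ by \eqref{Qsub}. Hence $Q(\eps)\le CK\eps$ for all $\eps\le\rho$, so the distribution function of $\ln S$ is Lipschitz. \QED

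The example for Theorem \ref{twothirds} is built from regular polygons. The two largest values of a Gaussian linear form on the vertices of an $m$-gon differ by about $m^{-2}$. Independent noise of that size raises the maximum by about $m^{-2}$, but changes the angles only by $O(m^{-3})$.

\begin{lemma}\label{circles}
For all integers $m\ge3$ and $k\ge1$ there are Gaussian vectors $\vk X,\vk Y$ of dimension $m^k$, with $N(0,1)$ components and $A\le m^{-3}k^{-1/2}$, such that for every independent $S>0$ and every $u\in\R$,
\[
\pk{S\vk Y\le u\vk1}-\pk{S\vk X\le u\vk1}\ge cm^{-2}\,\E\varphi(4+2|u|/S)-Cm^{-4}\ln m.
\]
\end{lemma}

\proofof{Lemma}{circles}
Let $\eta=m^{-2}$, and let $Z_1,Z_2,\xi_1,\ldots,\xi_m$ be independent $N(0,1)$ variables. For $j\le m$ put
\[
U_j=Z_1\cos\frac{2\pi j}m+Z_2\sin\frac{2\pi j}m,\qquad V_j=\sqrt{1-\eta^2}\,U_j+\eta\xi_j,\qquad R=\sqrt{Z_1^2+Z_2^2}.
\]
For $j\ne j'$ let $d_U$ and $d_V$ be the standard deviations of $U_j-U_{j'}$ and $V_j-V_{j'}$. Then $4/m\le d_U\le2$ and $d_V^2-d_U^2=\eta^2(2-d_U^2)$. Hence $|d_V-d_U|\le2\eta^2/d_U\le m^{-3}/2$.

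Take independent copies $(U^{(l)},V^{(l)},R_l)$, $l\le k$, and a further independent $N(0,1)$ variable $Z_0$. With $\sigma=\sqrt{1-1/(4k)}$, define for $\vk j\in\{1,\ldots,m\}^k$
\[
Y_{\vk j}=\sigma Z_0+\frac1{2k}\sum_{l=1}^kU^{(l)}_{j_l},\qquad X_{\vk j}=\sigma Z_0+\frac1{2k}\sum_{l=1}^kV^{(l)}_{j_l}.
\]
These variables have unit variance. All their increments have standard deviation at most $1$. By the triangle inequality in $\R^k$, the standard deviations of corresponding increments differ by at most $m^{-3}/(4\sqrt k)$. An increment with standard deviation $d$ corresponds to the angle $2\arcsin(d/2)$, whose derivative on $[0,1]$ is at most $2/\sqrt3$. Hence $A\le m^{-3}k^{-1/2}$.

We have $\max Y_{\vk j}=\sigma Z_0+W$ and $\max X_{\vk j}=\sigma Z_0+W+T$, where
\[
W=\frac1{2k}\sum_l\max_jU_j^{(l)},\qquad T=\frac1{2k}\sum_lT_l,\qquad T_l=\max_jV^{(l)}_j-\max_jU^{(l)}_j.
\]
Here $0\le\max_jU_j^{(l)}\le R_l$ and $|T_l|\le\eta\max_j|\xi^{(l)}_j|+\eta^2R_l$. In particular, $\E T^2\le C\eta^2\ln m$.

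Consider one copy. Of the two vertices adjacent to the direction of $(Z_1,Z_2)$, one, say $j$, maximises $U$. The other, $j'$, satisfies
\[
U_j-U_{j'}\le R(1-\cos(2\pi/m))\le20R\eta.
\]
Consequently $\max_iV_i\ge V_j+\eta(\xi_{j'}-\xi_j-20R)_+$. With the positive decreasing function $\psi(r)=\E(\sqrt2\,\xi_1-20r)_+$, this yields
\begin{equation}\label{gain}
\E\big(T_l\mid U^{(1)},\ldots,U^{(k)}\big)\ge\eta\psi(R_l)-\eta^2R_l.
\end{equation}
Put $\zeta=(u/S-W)/\sigma$. Integrate out $Z_0$, and then use Taylor's formula, \eqref{gain} and the symmetry in $l$. The difference of the two probabilities equals
\[
\E[\Phi(\zeta)-\Phi(\zeta-T/\sigma)]\ge\frac1\sigma\E[\varphi(\zeta)T]-\E T^2\ge\frac\eta2\E[\varphi(\zeta)\psi(R_1)]-C\eta^2\ln m.
\]
Since $\E R_l=\sqrt{\pi/2}$, we have $\E(W\mid R_1\le1)\le1$. By Markov's inequality, the event $\{R_1\le1,\ W\le2\}$ has probability at least $\frac12\pk{R_1\le1}$. It is independent of $S$, and on it $\psi(R_1)\ge\psi(1)$ and $|\zeta|\le4+2|u|/S$. The lemma follows. \QED

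\proofof{Theorem}{twothirds}
For \eqref{upper23}, assume $A>0$ and pass to the doubled vectors, still denoted by $\vk X,\vk Y$, of dimension $N=2n$. Corresponding angles differ by at most $A$. For $0<\eta\le1$ put $\vk Y'=\sqrt{1-\eta^2}\,\vk Y+\eta\vk\xi$, where $\vk\xi$ is an independent standard Gaussian vector.

If $\|\vk Y\|_\infty\le1/\eta$, then $\vk Y'\le\vk Y+\eta(1+\|\vk\xi\|_\infty)\vk1$. Both $\E\|\vk Y\|_\infty$ and $\E\|\vk\xi\|_\infty$ are at most $C\sqrt{\ln N}$. Markov's inequality and Lemma \ref{onesided}(ii), applied conditionally on $\vk\xi$, give
\begin{equation}\label{noise}
\pk{S\vk Y\le\vk u}-\pk{S\vk Y'\le\vk u}\le C\eta\sqrt{L_N\ln N}.
\end{equation}

Let $\theta,\theta',\theta^X$ be corresponding angles of $\vk Y,\vk Y',\vk X$, so that $\cos\theta'=(1-\eta^2)\cos\theta$. If $\theta\le\pi/3$, then $\theta'\ge\theta$ and $\theta'^2-\theta^2\ge2(\cos\theta-\cos\theta')\ge\eta^2$. By the Cauchy--Schwarz inequality,
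\[
\theta^X\le\theta+A\le\sqrt{\theta^2+\eta^2}\,\sqrt{1+A^2/\eta^2}\le\theta'(1+A^2/\eta^2).
\]
If $\theta>\pi/3$, then $\theta'\ge\pi/3>1$. Since $|\cos x-\cos y|\ge2(x-y)^2/\pi^2$ on $[0,\pi]$, we also have $|\theta-\theta'|\le3\eta$. Thus $\theta^X\le\theta'(1+A+3\eta)$. As $A\le A^2/\eta^2+\eta$, in both cases
\[
\theta^X\le\theta'(1+A^2/\eta^2+4\eta).
\]
Apply Lemma \ref{onesided}(i) to $\vk X$ and $\vk Y'$, add \eqref{noise}, and use $L_N\le C\ln N$. We obtain
\[
\pk{S\vk Y\le\vk u}-\pk{S\vk X\le\vk u}\le C\left(\frac{A^2L_N}{\eta^2}+\eta\sqrt{L_N\ln N}\right).
\]
This bound is trivially true for $\eta>1$ as well. Take $\eta=A^{2/3}(L_N/\ln N)^{1/6}$, and then exchange $\vk X$ and $\vk Y$. This proves \eqref{upper23}.

For \eqref{lower23} we use Lemma \ref{circles} with $u=0$. It gives $D_S\ge cm^{-2}$ for all $S$, all $k$ and all $m\ge m_0$, where $m_0$ is an absolute constant. Put
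\[
m=\left\lceil K\big(x^{-2}\ln(2/x)\big)^{1/6}\right\rceil.
\]
For $K\ge2$ we have $\ln m\le\ln(2K)+\frac12\ln(2/x)$. We can therefore fix an absolute constant $K$ so large that $m\ge m_0$ and $2\ln m\le x^2m^6$ for all $x\in(0,1]$.

If $n\ge m$, take $k=\lfloor\ln n/\ln m\rfloor\ge\ln n/(2\ln m)$. Then $m^k\le n$ and
\[
A^2\le\frac1{m^6k}\le\frac{2\ln m}{m^6\ln n}\le a^2.
\]
Repeating one coordinate in both vectors raises the dimension to $n$ without changing $A$ or the maxima. Now $D_S\ge cm^{-2}$ gives \eqref{lower23}.

If $n<m$, then $x\ge\sqrt{\ln2}/n$ gives $n<m\le Cx^{-1/2}\le C\sqrt n$. Thus $n\le C$ and $a\ge1/C$. Take bivariate vectors with correlations $\sin(\min(a,1))$ and $0$, and repeat a coordinate. By \eqref{Sheppard} we get $D_S\ge c$, which again implies \eqref{lower23}.

The last assertion of the theorem follows from $L_n\le1+\ln n$ and from \eqref{lower23} with $a=1/n$ and $n\to\infty$. \QED

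\proofof{Theorem}{tail}
Pass to the doubled vectors and delete the coordinates with infinite thresholds. If only one coordinate remains, then $q_X=q_Y$. Otherwise, as in Lemma \ref{onesided}, it suffices to treat non-singular matrices whose angles satisfy the second inequality in \eqref{double}. By \eqref{speed} we then have $|\theta_{ij}'(t)|\le\kappa f(t)\theta_{ij}(t)$. Insert this into \eqref{plackett}, apply Lemma \ref{faces} and \eqref{dil2}, and let $H\to\infty$. We obtain
\[
|q'(t)|\le7\kappa f(t)\big(4q(t)+22I(q(t))\big).
\]
Since $q(t)>0$, we can divide by $q(t)+I(q(t))$ and integrate over $[0,1]$. This proves the first claim.

For \eqref{power} take $I(z)=\tau z^{1-1/\tau}$, for which $z+I(z)\le2\tau z^{1-1/\tau}$. For \eqref{weibull} take $I(z)=pz\ln(e/z)$, for which $z+I(z)\le(1+p)z\ln(e/z)$. \QED

\proofof{Theorem}{arrays}
By Theorem \ref{main}, $\omega_n$ is of order $\min\{\eps_nL_n,\eps_n+Q(\eps_n)\}$, and this minimum is at least $\eps_n$. If $S$ has no atom, the distribution function of $\ln S$ is uniformly continuous. Hence $Q(x)\to0$ as $x\downarrow0$, and the first claim follows. If $S$ has an atom of mass $p_0$, then $p_0\le Q\le1$. The minimum then lies between $p_0\min(1,\eps_n\ln n)$ and $\eps_n(1+\ln n)$, which gives the second claim. \QED

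\proofof{Theorem}{convex}
A closed convex set is a countable intersection of closed half-spaces. It therefore suffices to consider $B=\{x:\ip{a_i}{x}\le u_i,\ i\le n\}$ with $a_i\ne0$ and $n\ge2$. Let $\vk X'$ and $\vk Y'$ consist of the variables $\ip{a_i}{\vk X}$ and $\ip{a_i}{\vk Y}$, each divided by its standard deviation. The two events to be compared are $\{S\vk X'\le\vk w\}$ and $\{S\vk Y'\le\vk w'\}$, where $w_i'=e^{z_i}w_i$ and $|z_i|\le\eps/2$.

The matrix $M=\Sigma_1^{1/2}\Sigma_2^{-1/2}$ has singular values in $[e^{-\eps/2},e^{\eps/2}]$. Hence the map $x\mapsto Mx/|Mx|$ of the unit sphere and its inverse increase lengths of curves by a factor of at most $e^\eps$. Applying this to the directions of $\pm\Sigma_2^{1/2}a_i$ shows that $\vk X'$ and $\vk Y'$ have $\kappa\le e^\eps-1\le2\eps$. By Theorem \ref{main} and \eqref{Qsub},
\[
|\pk{S\vk X'\le\vk w}-\pk{S\vk Y'\le\vk w}|\le C(\eps+Q(\eps)).
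\]
Now condition on $\vk Y'$. Each constraint $SY_i'\le w_i$ is either decided by the signs of $Y_i'$ and $w_i$, or it bounds $\ln S$ from one side by $\ln(w_i/Y_i')$. Replacing $\vk w$ by $\vk w'$ thus moves the resulting lower and upper bounds on $\ln S$ by at most $\eps/2$ each. The probability changes by at most $2Q(\eps)$, and the upper bound follows.

For the lower bound, first take $d=2$, unit variances, and correlations $\eps/2$ and $0$. A quadrant gives a difference of at least $\eps/(4\pi)$. Next let $\Sigma_2$ be the identity, let $\Sigma_1=e^\eps\Sigma_2$, and let $B$ be the centered ball of radius $e^t\sqrt d$. The absolute difference equals
\[
\pk{t-\eps/2<\ln S+\ln(|\vk Y|/\sqrt d)\le t}.
\]
Since $|\vk Y|/\sqrt d\to1$ in probability, its supremum over $d$ and $t$ is at least $Q(\eps/4)\ge Q(\eps)/8$. \QED

\end{document}
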